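# Beyond the Two-Part Bound: Optimal Factorized Description Length Objectives for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaw et al. (2026) constructed variational objectives for Transformers whose priors and posteriors are products of Gaussian mixtures and which compress every dataset as well as the best two-part code. They did not determine whether such objectives can reach the shorter universal Bayesian codelength. We show that the difference matters: on some datasets of $n$ examples the two-part bound gives no compression, while the Bayesian codelength is $O(\log n)$. We then strengthen their theorem within the same class of codes. If the number of mixture components may grow with the model, the Bayesian codelength is attained within one bit. With two components per weight, labels of raw length $\bar n$ and Bayesian codelength $k$ can be sent in $k\ln(e\bar n/k)+O(\log\log n)$ bits, in the limit of large models. This rate is optimal in the worst case up to an additive $O(\log^2 n)$. The lower bound holds for every architecture, every adaptive product prior, and every bounded number of components.

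## 1 Introduction

Under the Minimum Description Length (MDL) principle, a learning objective is judged by how well its minimizer compresses the data. A two-part code names one model and encodes the labels with it. A Bayesian code pools the prior probability of all models that fit. Variational codes (Hinton & van Camp, 1993) lie between the two, and for neural networks they are usually made tractable by treating the weights as independent.

Shaw et al. (2026) connected these objectives to Kolmogorov complexity. Their main result on variational codes gives a family of codes for Transformer encoders, built from independent Gaussian mixture models (GMMs), that matches the resource-bounded universal two-part codelength up to a constant. They call codes that meet the two-part bound *quasi*-universal, because their lower bound for variational codes is the universal Bayesian codelength. They expect the two quantities to be close under reasonable conditions.

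The guarantees of this theory, however, are meant to hold on all datasets. How far apart can the two codelengths be, and how much of the difference can a factorized posterior recover? We answer both questions.

- We show that the two-part bound can be vacuous on datasets whose Bayesian codelength is logarithmic. (Section 4)
- We replace the two-part bound in the theorem of Shaw et al. by the Bayesian bound. This is simple once one weight may have many mixture components. (Section 5.1)
- We give codes with two components per weight that keep their guarantee and also achieve $k\ln(e\bar n/k)+O(\log\log n)$. On the datasets of Section 4, this lowers the guarantee from $\Theta(n)$ to $O(\log^2 n)$ bits. (Section 5.2)
- We prove a matching lower bound, including the leading constant, for all factorized codes with boundedly many components. This is the main technical result. (Section 6)

## 2 Background: Universal Codelengths

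We write $\log$ for the base-2 logarithm and measure KL divergence in bits. Inputs are binary strings, and labels lie in $\mathcal Y=\mathbb Z_d$ for a fixed $d\ge2$. A dataset $(X,Y)$ of $n$ examples has *raw length* $\bar n=n\log d$.

A *model function* $f$ is a computable map from inputs to rational logits. Applying the softmax to each example gives a likelihood $p(Y\mid X;f)$ and a loss $\ell(f)=-\log p(Y\mid X;f)$.

Fix a universal prefix Turing machine $T$ with the tape conventions of Shaw et al., and let $K(f)$ be the length of a shortest program for $f$. Suppressing the dataset in the notation, define

$$C^{\text{two-part}}=\min_f\,[K(f)+\ell(f)],\qquad C^{\text{bayes}}=-\log\sum_f 2^{-K(f)-\ell(f)}.$$

For a resource bound $R=(R_t,R_s)$, let $\mathcal Z_{T,R}$ be the set of programs that, on every input, produce valid logits within $R_t$ steps and visit at most $R_s$ cells per tape. Restricting $K$ to these programs defines $C^{\text{two-part}}_{T,R}$ and $C^{\text{bayes}}_{T,R}$. In both versions the Bayesian codelength is at most the two-part codelength. Limits in $R$ send both coordinates to infinity. Constants may depend on $T$ and $d$.

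For a finitely supported distribution $Q$ on model functions, put

$$\kappa(Q)=\sum_f Q(f)\log\frac{Q(f)}{2^{-K(f)}},\qquad \ell(Q)=\sum_fQ(f)\,\ell(f).$$

Kraft's inequality gives $\kappa(Q)\ge0$. On a fixed finite support, $\kappa(Q)+\ell(Q)$ is minimized by $Q\propto2^{-K-\ell}$. Hence

$$C^{\text{bayes}}=\inf_Q\,[\kappa(Q)+\ell(Q)].\tag{1}$$

## 3 Problem Setting and Factorized Codes

**Definition 1 (factorized code).** A *factorized code $M$ with $J$ components* consists of:

- a finite vector $w$ of real weights, and a measurable map from $w$ to a predictor $p_w(y\mid x)$;
- countably many product priors $\alpha_\psi$, with lengths $L(\psi)$ satisfying Kraft's inequality;
- the posteriors $\beta=\prod_i\beta_i$ in which each $\beta_i$ is a GMM with at most $J$ components.

Its minimum codelength is

$$L^*_M=\inf_{\psi,\beta}\Big\{L(\psi)+\mathrm{KL}(\beta\,\|\,\alpha_\psi)+\mathbb E_{w\sim\beta}\big[-\log p_w(Y\mid X)\big]\Big\}.\tag{2}$$

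As in the proofs of Shaw et al., components of variance zero are allowed. Equation (2) is the bits-back codelength, which is the objective they train. They also display a form with the expectation inside the logarithm. Our upper bounds transfer to that form by Jensen's inequality, and our lower bound concerns (2).

A family $\{M_R\}$ is *asymptotically optimal* if $L^*_{M_R}\le C^{\text{two-part}}_{T,R}+O(1)$, uniformly in $R$ and in the dataset. Theorem 2 of Shaw et al. states that such a family exists for Transformer encoders, with priors and posteriors that are products of GMMs. We also consider the following target.

**Definition 2 (universal family).** A family is *universal* if $\limsup_R L^*_{M_R}\le C^{\text{bayes}}+O(1)$, uniformly in the dataset.

Our constructions use their emulation result as a black box.

**Fact 1 (Shaw et al., 2026, Appendix B.5).** For every universal prefix machine $T$ and bound $R$, there is a hard-attention Transformer encoder, with $R_t+2$ weight-shared layers and $R_s$ prompt tokens, that has the following property. If the first column of its prompt embedding table has entries $\pm1$ and begins with an encoding of $z\in\mathcal Z_{T,R}$, it computes the model function of $z$. Every other column of the table is constant. These constants and the finitely many remaining weights depend only on $T$.

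## 4 Two-Part Codes

The uniform predictor shows that $C^{\text{two-part}}\le\bar n+O(1)$. This trivial bound can be tight on highly compressible data.

**Proposition 1.** *For every $n$ there is a dataset of $n$ examples with $C^{\text{two-part}}\ge\bar n-O(1)$ and $C^{\text{bayes}}\le K(n)+O(1)$.*

By the pigeonhole principle, some $d$ inputs look alike to every simple model function. We give these inputs distinct labels and repeat them. No simple function fits the result, but a random lookup table fits it with constant probability (Appendix A.1).

Since $C^{\text{two-part}}_{T,R}\ge C^{\text{two-part}}$, asymptotic optimality promises no compression of these datasets at any model size.

## 5 Variational Codes

### 5.1 Universal codes for Transformers

**Theorem 1.** *There is a family of codes for Transformer encoders, with $O(R_t)$ layers and $R_s+2$ prompt tokens, whose priors and posteriors are products of GMMs, such that on every dataset*

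$$L^*_{M_R}\le C^{\text{bayes}}_{T,R}+1\quad\text{for all }R,\qquad\qquad\limsup_R L^*_{M_R}\le C^{\text{bayes}}+1.$$

*In particular, the family is asymptotically optimal and universal.*

The construction stores the program tape in a single weight, whose mixture can represent any distribution over tapes (Appendix A.3). The first inequality uses exponentially many components on that weight. For the second, any number of components tending to infinity with $R$ suffices.

The independence assumption has little force in this construction. The appeal of the objective of Shaw et al. is that each weight has only a few components, so we turn to that case.

### 5.2 Two components per weight

**Theorem 2.** *There is an asymptotically optimal family of codes for Transformer encoders, with $R_t+4$ weight-shared layers and $R_s+2$ prompt tokens, whose priors and posteriors are products of GMMs with at most two components, and which has the following property. For every dataset, every finitely supported $Q$, and every $\lambda\ge0$,*

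$$\limsup_R L^*_{M_R}\le\lambda\kappa(Q)+(1-e^{-\lambda})\ell(Q)+e^{-\lambda}\bar n+2\log(\lambda+3)+2.\tag{3}$$

*In particular, if $C^{\text{bayes}}\le k$ and $1\le k\le\bar n$, then*

$$\limsup_R L^*_{M_R}\le k\ln\frac{e\bar n}{k}+2\log(\ln\bar n+3)+2.\tag{4}$$

The idea is to let programs race. Each program has its own prompt bits, which the prior rarely switches on. The network runs the first program that is on, and predicts uniformly if there is none.

The posterior raises the rates of many good programs at once, so it never pays to name one of them. The number of bits that are on is approximately Poisson with mean $\lambda$, and each expected arrival costs $\kappa(Q)$ bits. With probability about $e^{-\lambda}$ nothing arrives and the labels are sent raw. Appendix A.4 gives the proof.

Only the model cost is multiplied in (3). For noisy labels, $\lambda=\ln\bar n$ gives the bound $\ell(Q)+\kappa(Q)\ln\bar n+O(\log\log n)$.

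### 5.3 Limitations and practical considerations

Both theorems inherit hard attention and zero-variance components from Shaw et al. They concern the minimum of the objective and do not show that an optimizer finds it.

Theorem 1 needs high-precision weights and is not a practical proposal. In Theorem 2, only programs of length logarithmic in the resource bounds enter the race. The gain may therefore require very large models, although the two-part guarantee holds at every size.

The separating datasets in Proposition 1 and Theorem 3 have inputs whose length can be exponential in $n$ or more. These are worst-case results, and the gaps may be small on natural data.

## 6 Analysis: The Price of Factorization

One might hope that a better parameterization would remove the logarithmic factor in (4). None does.

**Theorem 3.** *For every $J$ there is a constant $c$ with the following property. Let $n\ge2$ and $c\log n\le k\le\bar n$. There is a finite set of datasets, each with $n$ examples and $C^{\text{bayes}}\le k$, such that every factorized code $M$ with $J$ components satisfies*

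$$L^*_M\ge k\ln\frac{e\bar n}{k}-c\log^2n$$

*on at least one of them.*

The code may have any number of weights, and neither its mapping nor its priors need be computable. Because the set is finite, for any family $\{M_R\}$ one dataset is hard along a sequence $R\to\infty$. Together with Theorem 2, this gives the optimal worst-case codelength.

**Corollary 1.** *Fix $J\ge2$, and let $n$ and $k$ be as in Theorem 3. Then*

$$\inf_{\{M_R\}}\ \sup_{(X,Y)}\ \limsup_R L^*_{M_R}=k\ln\frac{e\bar n}{k}\pm O(\log^2n).$$

*The infimum is over families with $J$ components, and the supremum is over datasets of $n$ examples with $C^{\text{bayes}}\le k$. The family of Theorem 2 attains this rate for all $n$ and $k$ simultaneously. No family with boundedly many components is universal.*

For example, suppose that $n$ is large and the Bayesian code compresses the labels to 10% of their raw length. The best guarantee available with boundedly many components is then about 33%.

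**Table 1.** Worst-case codelength on datasets with $C^{\text{bayes}}\le k$, for $c\log n\le k\le\bar n$ and large models.

| Code | Codelength |
|---|---|
| Two-part bound (the guarantee of Shaw et al.) | $\bar n\pm O(1)$ |
| Best factorized family with a fixed $J\ge2$ | $k\ln(e\bar n/k)\pm O(\log^2n)$ |
| Factorized family of Theorem 1 | at most $k+1$ |

The proof, in Appendix B, shows that every code faces the trade-off of the race. In the hard datasets, the label is copied into a hidden set of input positions of density about $2^{-k}$. A random position therefore predicts perfectly with probability about $2^{-k}$. We choose the hidden set to avoid the few positions that the code's prior favors.

We then split the weights into groups. Call it an *arrival* when a group's posterior-to-prior density ratio exceeds roughly $2^k$, ignoring a few exceptional weights. Each expected arrival costs about $k$ bits. By independence, with probability about $e^{-\lambda}$ there is no arrival, where $\lambda$ is the expected number. The main step is to prove that the posterior, conditioned on this event, achieves no compression.

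## 7 Related Work

The closest work is Shaw et al. (2026), whose framework and emulator we use. Mușat (2026) shows that the minimum weight norm of a constant-precision looped Transformer, suitably normalized, is asymptotic to $K/\log K$. He deduces that calibrated weight decay asymptotically matches two-part compression. Both works take the two-part code as their target. Troiani & Murfet (2026) go in the other direction, showing that Solomonoff's distribution dominates the evidence of computable Bayesian models.

Differences between shortest descriptions and mixtures are classical (Gács, 1983; Vitányi & Li, 2000; Poland & Hutter, 2005). The Epstein–Levin theorem (Levin, 2016) limits when a set of high algorithmic probability can lack simple members. Proposition 1 is an elementary example of such a gap for model functions. The quality of mean-field inference has been studied for particular classes of networks (Blier & Ollivier, 2018; Foong et al., 2020; Farquhar et al., 2020). Theorem 3 ranges over all parameterizations.

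Our race borrows from Poisson methods for sampling and channel simulation (Maddison, 2016; Li & El Gamal, 2018). Havasi et al. (2019) apply related random codes to network weights. In those coding schemes the sender sees the random points and selects one. A factorized posterior can only set their rates, which is the source of the term $e^{-\lambda}\bar n$. Theorem 1 uses standard bit extraction (Bartlett et al., 1998). The hard distribution in Theorem 3 is modeled on dictatorship tests (Håstad, 2001).

## 8 Conclusion

The two-part codelength is not the limit of factorized variational objectives for Transformers. With a growing number of mixture components they reach the Bayesian codelength. With a bounded number, the optimal worst-case rate is $k\ln(e\bar n/k)$, and two components with a sparse prior achieve it. Reducing the model size needed for this gain, and optimizing such objectives in practice, remain open.

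# Appendix

## A Proofs for Sections 4 and 5

### A.1 Proof of Proposition 1

For a labeling rule $\sigma$, let $f_\sigma$ put logit $dn$ on $\sigma(x)$ and logit $0$ on the other labels. Outside the domain of $\sigma$, all logits are $0$. If $\sigma$ is correct on all $n$ examples, then

$$p(Y\mid X;f_\sigma)\ge(1+de^{-dn})^{-n}\ge1/e.\tag{5}$$

By Kraft's inequality, at most $d^n$ functions have $K(f)\le\bar n$. Assign to each input $x$ the vector of integers $\lfloor dn\,p(y\mid x;f)\rfloor$, indexed by these $f$ and by $y\in\mathcal Y$. Among the first $N=d\,(dn)^{d^{n+1}}$ inputs, some $d$ inputs $x^0,\dots,x^{d-1}$ have the same vector. Let the dataset cycle through the pairs $(x^y,y)$.

If $K(f)\le\bar n$, then

$$\sum_yp(y\mid x^y;f)\le\sum_yp(y\mid x^0;f)+\frac1n=1+\frac1n.$$

By the AM–GM inequality, each full cycle has likelihood at most $((1+1/n)/d)^d$. Thus $p(Y\mid X;f)\le e\,d^{d-n}$. All other functions have $K(f)>\bar n$, so $C^{\text{two-part}}\ge\bar n-O(1)$.

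Every table $\sigma$ on the first $N$ inputs has $K(f_\sigma)\le N\log d+K(n)+O(1)$. At least $d^{N-d}$ tables fit the data. Summing (5) over them gives $C^{\text{bayes}}\le K(n)+O(1)$. ∎

### A.2 A machine that races programs

Let $b\ge1$ and $N=2^b$. For $\omega\in\{0,1\}^b$, define $g_\omega(x)$ by running $T$ on $x$ with a program tape that begins with $\omega$. If $T$ halts with valid logits within $N$ steps, without reading past $\omega$, these logits are $g_\omega(x)$. Otherwise $g_\omega(x)=0$.

Define a prefix machine $T'$ that first reads a header $1^b0$.

- If $b=0$, it continues as $T$.
- If $b\ge1$, it reads $N^2$ more bits. These form $N$ rounds, each with one *slot* for every $\omega\in\{0,1\}^b$. It outputs $g_\omega(x)$ for the first slot that contains a $1$, and zero logits if there is no such slot.

We call a program of the second kind a *race tape*. The machine $T'$ is universal. There is a constant $c_0$ such that on every race tape and every input it uses less than $2^{c_0b}$ time and space.

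Given $R$, put

$$R'=(R_t+2,R_s+2),\qquad b=\lfloor c_0^{-1}\log\min(R_t,R_s)\rfloor.$$

Then $\mathcal Z_{T',R'}$ contains $0z$ for every $z\in\mathcal Z_{T,R}$, and it contains every race tape with this $b$. If $b=0$, race tapes are omitted from the constructions below.

We use the Transformer of Fact 1 for $(T',R')$. A weight that we call *fixed* has the same point mass as its prior and its posterior, so it costs nothing. All weights outside the first prompt column are fixed. Transmitting their values as prior parameters instead would add a constant.

**Lemma 1.** *Fix a dataset and a finitely supported $Q$. For all large $b$, there is a distribution $Q'$ on $\{0,1\}^b$ with $\mathrm{KL}(Q'\|\mathrm{unif})=\kappa(Q)$ and $\mathbb E_{Q'}\,\ell(g_\omega)=\ell(Q)$.*

*Proof.* Choose a shortest program $z_f$ for each $f$ in the support of $Q$. These programs form a prefix-free set. For large $b$, every $\omega$ that extends $z_f$ has $g_\omega=f$ on the inputs of the dataset. Spread the mass $Q(f)$ uniformly over these $2^{b-K(f)}$ strings. ∎

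### A.3 Proof of Theorem 1

**Construction.** Let $h=\min(R_t,R_s)+2$. All programs for $T'$ listed in A.2 have length at most $h$. Identify tapes in $\{0,1\}^h$ with integers in $[0,2^h)$, least significant bit first. We prepend $2h+1$ layers, with zero attention output, that copy the bits of one weight into the program coordinate of the prompt tokens.

Add residual coordinates $i,u,v$, which the emulator ignores. Set $i$ to the token's index on the first $h$ prompt tokens, and to $0$ on all other tokens. Initially $u=v=0$, and the program coordinate of each prompt token is $-1$. The first layer adds a bias to $u$. This bias is the only weight that is not fixed.

On integers, $\chi(t)=\mathbf 1[t\ge0]$ equals $\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$, which is also a single clipped ReLU unit. For $l=h-1,\dots,0$, use two layers:

1. Add $\chi(u-2^l)$ to $v$.
2. Subtract $2^l\chi(v-1)$ from $u$, subtract $\chi(v-1)$ from $v$, and add
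$$2\chi\big(i-l-1-h(1-v)\big)-2\chi\big(i-l-2-h(1-v)\big)$$
to the program coordinate.

The last quantity is $2$ if $v=1$ and $i=l+1$, and it is $0$ otherwise. These layers therefore write the tape encoded by the bias.

The prior $\alpha$ of the bias puts half its mass uniformly on tapes that start with $0$. It puts the other half uniformly on the $N$ race tapes that have a single active slot, lying in the first round, padded with zeros. If $b=0$, all mass goes to the first part. We allow $2^h$ components.

**Codelength.** Restrict $\alpha$ to tapes extending some $0z$ with $z\in\mathcal Z_{T,R}$, multiply by the likelihood, and normalize. Write $f^z$ for the function computed by $z$. This posterior has codelength at most

$$-\log\sum_{z\in\mathcal Z_{T,R}}2^{-|z|-1}\,p(Y\mid X;f^z)\le C^{\text{bayes}}_{T,R}+1.$$

For large $R$, we may instead place the distribution $Q'$ of Lemma 1 on the $N$ race tapes. This costs $1+\kappa(Q)+\ell(Q)$, and (1) gives the second inequality. This last argument uses only the $N$ race tapes, and it still works if $b$ grows arbitrarily slowly. ∎

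### A.4 Proof of Theorem 2

**Construction.** Use the Transformer of A.2 with no extra layers. The entries of the first prompt column are independent bits, encoded as $\pm1$. The prior parameter is an integer $\psi\ge0$, with $L(\psi)=\log((\psi+1)(\psi+2))$.

Under $\psi=0$, all bits are fair. Under $\psi=r\ge1$, the first $b+1$ bits equal $1^b0$, and each later bit is $1$ with probability $\rho=\min(r/N^2,1/2)$. Three shared GMMs, each with at most two components, thus describe the column.

**Asymptotic optimality.** Following Shaw et al., take $\psi=0$, fix the first bits to $0z$, and leave the other bits at their prior. The model cost is $|z|+2$. Hence $L^*_{M_R}\le C^{\text{two-part}}_{T,R}+2$.

**KL divergence.** Fix the dataset, $Q$, and $\lambda$, and let $R\to\infty$. Take $\psi=r=\lfloor\lambda\rfloor+1$, so that $L(\psi)\le2\log(\lambda+3)$. Let each slot for $\omega$ be active with probability $q_\omega=\lambda Q'(\omega)/N$, and leave all other bits at their prior.

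By $\ln t\le t-1$, the divergence of one slot, in nats, is at most

$$q_\omega\ln\frac{q_\omega}{\rho}+(\rho-q_\omega)+\frac{(\rho-q_\omega)^2}{1-\rho}.$$

Over the $N^2$ slots, the three terms sum to $\lambda\kappa(Q)\ln2+\lambda\ln(\lambda/r)$, to $r-\lambda$, and to $O(r^2/N)$. Since $\lambda<r\le\lambda+1$, the total is at most $\lambda\kappa(Q)+\log e+o(1)$ bits.

**Data likelihood.** A round has no active slot with probability at most $e^{-\lambda/N}$. So no slot is active with probability at most $e^{-\lambda}$, and in that case the loss is $\bar n$. The probability that $\omega$ wins the race is at most

$$Q'(\omega)\,\frac\lambda N\sum_{t=0}^{N-1}e^{-\lambda t/N}=\big(1-e^{-\lambda}+o(1)\big)Q'(\omega).$$

Losses are nonnegative, so the expected loss is at most $(1-e^{-\lambda})\ell(Q)+e^{-\lambda}\bar n+o(1)$. This proves (3).

For (4), use $1-e^{-\lambda}\le\lambda$, apply (1), and set $\lambda=\ln(\bar n/k)$. ∎

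## B Proof of Theorem 3

Constants in this appendix may also depend on $J$.

### B.1 Reduction to one prior

Only priors with $L(\psi)\le\bar n$ matter, and there are finitely many of them. Give them prefix-free codewords of lengths $\lceil L(\psi)\rceil$.

Form a new code whose weights are fair selector bits together with one independent copy of the old weights for each such $\psi$, with prior $\alpha_\psi$. The new code uses the copy named by the selector, and predicts uniformly if no copy is named. To simulate $(\psi,\beta)$, fix the bits of the codeword, put $\beta$ on the corresponding copy, and leave everything else at its prior. This costs at most one extra bit.

We may therefore assume a single prior $\alpha=\prod_i\alpha_i$, where each posterior marginal is either a GMM with at most $J$ components or equal to $\alpha_i$. For any distribution $\beta$ on weights, write

$$\mathrm{cost}(\beta)=\mathrm{KL}(\beta\|\alpha)+\mathbb E_\beta[-\log p_w(Y\mid X)].$$

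### B.2 Approximating a single marginal

Put $H=\lceil\bar n\rceil+1$ and $U=2^{4H^3}$. The next lemma is the only place where the bound on the number of components is used.

**Lemma 2.** *There is an integer $N_0$, computable from $J$ and $H$, with the following property. For every probability measure $\alpha_i$ on $\mathbb R$, there are probability densities $\varphi_{i,1},\dots,\varphi_{i,N_0}\le U$ with respect to $\alpha_i$ such that every GMM $\mu$ with at most $J$ components and $\mathrm{KL}(\mu\|\alpha_i)\le H$ is within total variation $H^{-2}$ of some $\varphi_{i,j}\alpha_i$.*

*Proof.* Consider a nonzero sum $\sum_{j\le r}p_je^{q_j}$, where the $p_j$ and $q_j$ are polynomials with $\deg p_j\le D$ and $\deg q_j\le2$. Its number of real zeros has a computable bound in terms of $r$ and $D$. Indeed, divide by $e^{q_r}$ and differentiate $D+1$ times. If the result vanishes identically, the quotient was a polynomial of degree at most $D$. Otherwise the result has $r-1$ terms with degrees at most $2D+1$, and Rolle's theorem and induction apply.

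Two of our GMMs have at most $2J$ atoms in total, and the difference of their continuous parts is a sum of this form. So their total variation distance is attained on a union of at most $v=v(J)$ intervals, where points count as intervals.

Let $\eta=H^{-2}$. By data processing, each admissible $\mu$ satisfies

$$\mu(E)\log\frac1{\alpha_i(E)}\le H+1\quad\text{for every event }E.\tag{6}$$

Put $\gamma=2^{-8v(H+1)/\eta}$. Cut $\mathbb R$ at quantiles of $\alpha_i$ into at most $c'=2/\gamma+1$ cells, each a point or an open interval of $\alpha_i$-mass at most $\gamma$. By (6), each open cell has $\mu$-mass at most $\eta/(8v)$.

Classify the measures $\mu$ by their cell masses, rounded down to multiples of $\eta/(4c')$. There are at most $N_0=(4c'/\eta+1)^{c'}$ classes. A union of $v$ intervals splits at most $2v$ cells. Hence two measures in one class are within total variation $\eta/4+2v\cdot\eta/(8v)=\eta/2$.

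Take one representative from each class. By (6), its density exceeds $U/2$ with probability at most $(H+1)/(4H^3-1)\le\eta/2$. Conditioning on the complementary event moves it by at most $\eta/2$ and gives a density at most $U$. Pad the list with the density $1$. ∎

### B.3 The hard datasets

**Parameters.** Fix an integer $a$ with $6\le a\le\bar n$, and set

$$G=H^2,\quad P=5H^5,\quad\theta=\frac1{5dPn},\quad B=\frac{4dPn}{\theta^2},\quad\varepsilon=\frac{2^{-a-2}}{nBG}.$$

Then $\varepsilon\le\theta^2\le1/d$ and $\log(1/\varepsilon)=a+O(\log n)$. Let $\tau<1$ be the largest power of two such that

$$2^P\tau B\le\frac1n,\qquad 2^{a+1+P}GU\sqrt{6N_0B}\;\tau^{1/4}\le\frac1{50n}.\tag{7}$$

Finally, let $N=2B\tau^{-2G}+800/\varepsilon$, an even integer. These numbers are computable from $n,a,d,J$, and they do not depend on the code. Inputs will be elements of $\mathbb Z_d^N$, written in binary.

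**Examples.** For $s\in[-\varepsilon,1]^N$, let $\nu_s$ be the product distribution on $\mathbb Z_d^N$ with marginals $s_m\delta_0+(1-s_m)\,\mathrm{unif}$. These marginals are nonnegative because $\varepsilon\le1/d$.

To generate an example, draw $y$ uniformly, draw $\xi\sim\nu_s$ independently, and set $x=\xi+(y,\dots,y)$. If $s_m=1$, then $x_m=y$. Define

$$u_w(\xi)=\frac1d\sum_yp_w\big(y\mid\xi+(y,\dots,y)\big)\in[0,1],\qquad A_w(s)=\mathbb E_{\nu_s}u_w-\frac1d.$$

So $A_w(s)$ is the advantage of $p_w$ over uniform guessing. It is affine in each $s_m$. Also $A_w(0)=0$, because $x$ and $y$ are then independent. Telescoping gives

$$A_w(s)=\sum_ms_mD_m(w),\qquad D_m(w)=A_w(s_{<m},1,0,\dots,0)-A_w(s_{<m},0,0,\dots,0).$$

Here $|D_m(w)|\le1$, and $D_m(w)$ depends on $s$ only through $s_{<m}$.

Let $I_m(w)=1$ if $m$ is among the first $B$ indices with $|D_m(w)|>\theta$, and let $I_m(w)=0$ otherwise. This also depends on $s$ only through $s_{<m}$, and $\sum_mI_m(w)\le B$. Write $\alpha(I_m)=\int I_m\,d\alpha$.

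**The hidden positions.** Generate $s$ one coordinate at a time.

- If $\alpha(I_m)>\tau^{2G}$, call $m$ *frozen* and set $s_m=0$.
- Otherwise set $s_m=1$ with probability $\varepsilon/(1+\varepsilon)$, and $s_m=-\varepsilon$ with the remaining probability.

In both cases,

$$\mathbb E[s_m\mid s_{<m}]=0,\qquad\mathbb E[s_m^2\mid s_{<m}]\le\varepsilon,\qquad|s_m|\le s_m+2\varepsilon.\tag{8}$$

Given $s$, the dataset consists of $n$ independent examples.

**Lemma 3.** *There is a constant $c_1$ such that $C^{\text{bayes}}\le a+c_1\log n$ with probability at least $0.98$.*

*Proof.* Since $\sum_m\alpha(I_m)\le B$, at most $B\tau^{-2G}\le N/2$ positions are frozen. Among the first $N/2$ unfrozen positions, the number with $s_m=1$ is binomial with mean at least $\varepsilon N/4\ge200$. By Chebyshev's inequality, it is at least $\varepsilon N/8$ with probability at least $0.98$.

For each such $m$, the rule $\sigma(x)=x_m$ fits the data, and $K(f_\sigma)\le\log N+O(\log n)$. Summing (5) over these distinct functions gives $C^{\text{bayes}}\le\log(1/\varepsilon)+O(\log n)$. ∎

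We will need exponential moments of two further quantities:

$$V_w=\sum_mD_m(w)^2,\qquad S_w=\sum_ms_mD_m(w)\,\mathbf 1\big[|D_m(w)|\le\theta\big].$$

**Lemma 4.** *For each fixed $w$, we have $\mathbb E\,e^{V_w/(2d)}\le2$ and $\mathbb E\,e^{S_w/\theta-V_w}\le1$.*

*Proof.* Draw $s$, and then draw $\xi\sim\nu_s$. By the first identity in (8), $\xi$ is unconditionally uniform. Under the uniform law, let $\Delta_m(\xi_{\le m})$ be the Doob martingale differences of $u_w$. Put $v_m=\mathbb E[\Delta_m^2\mid\xi_{<m}]$ and $W=\sum_mv_m$.

We have $D_m(w)=\mathbb E[\Delta_m(\xi_{<m},0)\mid s]$ and $\Delta_m(\xi_{<m},0)^2\le d\,v_m$. Hence $V_w\le d\,\mathbb E[W\mid s]$. For every $m$,

$$\mathbb E\Big[\sum_{j\ge m}v_j\,\Big|\,\xi_{<m}\Big]=\mathrm{Var}(u_w\mid\xi_{<m})\le1.$$

We now use the classical energy argument (Garsia, 1973). Bound

$$W^r\le r!\sum_{m_1\le\dots\le m_r}v_{m_1}\cdots v_{m_r},$$

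and sum out the last index repeatedly using the conditional bound above. This gives $\mathbb EW^r\le r!$, and so $\mathbb Ee^{W/2}\le2$. Jensen's inequality yields the first claim.

For the second claim, the $m$-th term of $S_w/\theta$ lies in $[-1,1]$. Given $s_{<m}$, it has mean zero and second moment at most $\varepsilon D_m^2/\theta^2\le D_m^2$. Since $e^t\le1+t+t^2$ on $[-1,1]$, its conditional exponential moment is at most $e^{D_m^2}$. Iterating over $m$ proves the claim. ∎

### B.4 Bounded density ratios give no advantage

Fix a partition of the weights into $G$ groups, some of which may be empty. Write $w_t$ for the weights in group $t$. Call a distribution *tame* if its density with respect to $\alpha$ is $\prod_t\varphi_t(w_t)\Lambda_t(w_t)$, where for each $t$:

- $\varphi_t$ is $1$, or is a density $\varphi_{i,j}$ from Lemma 2 for a single weight $i$ in group $t$;
- $0\le\Lambda_t\le2^{a+1}$;
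- $\varphi_t\Lambda_t$ integrates to $1$.

A tame density is at most $(2^{a+1}U)^G\le2^P$.

**Lemma 5.** *With probability at least $0.94$ over $s$, all tame $\beta$ simultaneously satisfy $\mathbb E_{w\sim\beta}A_w(s)\le5/n$.*

*Proof.* For every $w$,

$$A_w(s)\le S_w^++\frac{V_w}{B\theta^2}+\sum_m|s_m|I_m(w).\tag{9}$$

Indeed, if more than $B$ indices have $|D_m|>\theta$, then the middle term exceeds $1$. Otherwise $A_w=S_w+\sum_ms_mD_mI_m$.

**The first two terms.** By Lemma 4 and Markov's inequality, with probability at least $0.96$,

$$\int e^{V_w/(2d)}\,d\alpha\le100\qquad\text{and}\qquad\int e^{(S_w/\theta-V_w)^+}d\alpha\le100.$$

For tame $\beta$ and any bounded $F$, Jensen's inequality gives $\mathbb E_\beta F\le\ln(2^P\int e^F\,d\alpha)$. Thus $\mathbb E_\beta V_w\le4dP$ and $\mathbb E_\beta(S_w/\theta-V_w)^+\le2P$. It follows that $\mathbb E_\beta S_w^+\le5dP\theta$. By the choice of $\theta$ and $B$, each of the first two terms of (9) has expectation at most $1/n$.

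**Splitting the last term.** Let $\bar I_m^t$ be the average of $I_m$ over group $t$ under the prior, with the other groups held fixed. Define

$$I_m^t=I_m\mathbf 1[\bar I_m^t\le\tau]\quad(1\le t\le G),\qquad I_m^0=\prod_{t=1}^G\mathbf 1[\bar I_m^t>\tau].$$

Then $I_m\le I_m^0+\sum_{t=1}^GI_m^t$.

**The term $I^0$.** We use the Loomis–Whitney inequality for product probability measures (Finner, 1992). It states that if each $F_t\ge0$ does not depend on group $t$, then

$$\int\prod_{t=1}^GF_t\,d\alpha\le\prod_{t=1}^G\|F_t\|_{L^{G-1}(\alpha)}.$$

Markov's inequality gives $\alpha(\bar I_m^t>\tau)\le\alpha(I_m)/\tau$. If $m$ is not frozen, then $\alpha(I_m)\le\tau^{2G}$, and so

$$\alpha(I_m^0)\le\big(\alpha(I_m)/\tau\big)^{G/(G-1)}\le\tau\,\alpha(I_m).$$

Frozen positions have $s_m=0$. By (7), therefore, $\mathbb E_\beta\sum_m|s_m|I_m^0\le2^P\tau B\le1/n$.

**The terms $I^t$.** Fix $t$, and let $w'$ denote the weights outside group $t$. Let $\langle\cdot,\cdot\rangle$ be the inner product over group $t$ under the prior. Put

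$$Z_t(w')=\max_\varphi\Big|\sum_ms_m\langle\varphi,I_m^t(\cdot,w')\rangle\Big|,$$

where $\varphi$ ranges over $1$ and all $\varphi_{i,j}$ with $i$ in group $t$.

Bound $\Lambda_t$ by $2^{a+1}$, and then bound $|s_m|$ by $s_m+2\varepsilon$. We have $\sum_m\langle\varphi_t,I_m^t\rangle\le B$, and the density of $w'$ under $\beta$ is at most $2^P$. Hence

$$\mathbb E_\beta\sum_m|s_m|I_m^t\le2^{a+1}\Big(2\varepsilon B+2^P\int Z_t\,d\alpha\Big).\tag{10}$$

It remains to bound $Z_t$ independently of the number of weights. Fix $w'$, and let $\mu_m=\langle1,I_m^t\rangle$. Then $\mu_m\le\tau$ and $\sum_m\mu_m\le B$.

For fixed $j$, the functions $\varphi_{i,j}-1$ are independent under the prior, centered, and bounded by $U$ in absolute value. Any linear combination of them with a unit coefficient vector has fourth moment at most $3U^4$. Hölder's inequality then gives a level-one inequality (cf. O'Donnell, 2014):

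$$\sum_i\langle\varphi_{i,j}-1,I_m^t\rangle^2\le\sqrt3\,U^2\mu_m^{3/2}\le2U^2\sqrt\tau\,\mu_m.\tag{11}$$

Bounding the maximum by a sum,

$$Z_t^2\le2\Big(\sum_ms_m\mu_m\Big)^2+2\sum_{i,j}\Big(\sum_ms_m\langle\varphi_{i,j}-1,I_m^t\rangle\Big)^2.$$

Every coefficient of $s_m$ here depends only on $s_{<m}$, so the cross terms vanish in expectation. Using $s_m^2\le1$, $\mu_m^2\le\sqrt\tau\mu_m$, and (11), we obtain

$$\mathbb E\,Z_t(w')^2\le6N_0U^2B\sqrt\tau.$$

By Cauchy–Schwarz, (7), and Markov's inequality, $2^{a+1+P}\sum_t\int Z_t\,d\alpha\le1/n$ with probability at least $0.98$. Also $2^{a+2}\varepsilon BG=1/n$. So the sum of (10) over $t$ is at most $2/n$.

The bounds add up to $5/n$, and none of the three exceptional events depends on $\beta$. ∎

### B.5 Conditioning on no arrival

Let $\beta$ be a posterior of the code with $\mathrm{KL}(\beta\|\alpha)\le H$, and put $\kappa_i=\mathrm{KL}(\beta_i\|\alpha_i)$. Call a partition *good* for $\beta$ if the sum of $\kappa_i\kappa_j$, over unordered pairs of distinct weights in the same group, is at most $1$.

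If weights are assigned to groups independently and uniformly, this sum has mean at most $H^2/(2G)=1/2$. Such a partition is therefore good with probability at least $1/2$.

**Lemma 6.** *If the partition is good for $\beta$, there are $\lambda\ge0$ and a distribution $\tilde\beta$, within total variation $1/n$ of a tame distribution, such that*

$$\mathrm{cost}(\beta)\ge(a-4)\lambda+e^{-\lambda}\,\mathrm{cost}(\tilde\beta).$$

*Proof.* Call weight $i$ *heavy* if $\kappa_i>1$, and *light* otherwise. There are at most $H$ heavy weights, and each group has at most one. The light weights of a group satisfy $(\sum\kappa_i)^2\le\sum\kappa_i+2$, so their divergences sum to at most $2$.

Let $\beta^t$ and $\alpha^t$ be the marginals on the light weights of group $t$. Let $E_t$ be the event $d\beta^t/d\alpha^t>2^a$, and put $\pi_t=\beta^t(E_t)$. We have $\pi_t<1$ because $a>2$. Let $\tilde\beta^t$ be $\beta^t$ conditioned on the complement of $E_t$. Splitting the divergence over $E_t$ and its complement gives

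$$\begin{aligned}\mathrm{KL}(\beta^t\|\alpha^t)&\ge a\pi_t+(1-\pi_t)\log(1-\pi_t)+(1-\pi_t)\mathrm{KL}(\tilde\beta^t\|\alpha^t)\\&\ge(a-2)\pi_t+(1-\pi_t)\mathrm{KL}(\tilde\beta^t\|\alpha^t).\end{aligned}\tag{12}$$

The second line uses $-(1-\pi)\ln(1-\pi)\le\pi$. It follows that $\pi_t\le2/(a-2)\le1/2$. Using the same elementary inequality again,

$$(a-2)\pi_t\ge-(a-2)(1-\pi_t)\ln(1-\pi_t)\ge-(a-4)\ln(1-\pi_t).\tag{13}$$

Put $\lambda=-\sum_t\ln(1-\pi_t)$. Let $\tilde\beta$ be $\beta$ conditioned on the event that no $E_t$ occurs, which has probability $e^{-\lambda}$. Then $\tilde\beta$ is the product of the $\tilde\beta^t$ and the unchanged heavy marginals. Sum (12) over $t$, and use (13) and $1-\pi_t\ge e^{-\lambda}$. This gives

$$\mathrm{KL}(\beta\|\alpha)\ge(a-4)\lambda+e^{-\lambda}\mathrm{KL}(\tilde\beta\|\alpha).$$

The loss is nonnegative and $\beta\ge e^{-\lambda}\tilde\beta$ as measures, so the stated inequality follows.

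Finally, each $\tilde\beta^t$ has density at most $2^{a+1}$. A heavy marginal differs from its prior, so it is a GMM with at most $J$ components. Replacing each heavy marginal by its approximation from Lemma 2 gives a tame distribution. The change in total variation is at most $H\cdot H^{-2}\le1/n$. ∎

### B.6 Conclusion of the proof

Draw $s$ and the dataset as in B.3. Independently, assign each weight to a uniformly random group. Given $s$, the examples are independent, so

$$\mathbb E\big[d^np_w(Y\mid X)\,\big|\,s\big]=(1+dA_w(s))^n\le e^{ndA_w(s)}.$$

Hence the random variable

$$\Xi=\int d^n\,p_w(Y\mid X)\,e^{-ndA_w(s)}\,d\alpha(w)$$

has mean at most $1$. It is at most $50$ with probability at least $0.98$.

For each of the finitely many possible datasets with $L^*<\bar n$, fix in advance a posterior $\beta$ with $\mathrm{cost}(\beta)\le L^*+1\le H$. Consider four events:

1. The conclusion of Lemma 3 holds.
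2. The conclusion of Lemma 5 holds.
3. $\Xi\le50$.
4. Either $L^*\ge\bar n$, or the partition is good for the chosen $\beta$.

Their failure probabilities sum to at most $0.02+0.06+0.02+0.5<1$. Fix an outcome in which all four occur.

Suppose $L^*<\bar n$, and take $\lambda$ and $\tilde\beta$ from Lemma 6. The advantage $A_w$ ranges over an interval of length $1$, so Lemma 5 gives $\mathbb E_{\tilde\beta}A_w(s)\le6/n$. Apply the Gibbs inequality

$$\mathbb E_{\tilde\beta}\log F\le\mathrm{KL}(\tilde\beta\|\alpha)+\log\int F\,d\alpha$$

with $F$ the integrand of $\Xi$. This yields

$$\mathrm{cost}(\tilde\beta)\ge\bar n-6d\log e-\log50=\bar n-O(1).$$

Lemma 6 and minimization over $\lambda$ now give

$$L^*\ge(a-4)\lambda+e^{-\lambda}\bar n-O(1)\ge(a-4)\ln\frac{e\bar n}{a-4}-O(1).\tag{14}$$

The final bound also holds when $L^*\ge\bar n$, because $t\ln(e\bar n/t)\le\bar n$ for all $t>0$.

Given $k$ with $(c_1+7)\log n\le k\le\bar n$, take $a=\lfloor k-c_1\log n\rfloor\ge6$. The dataset we found then has $C^{\text{bayes}}\le k$. On $[1,\bar n]$, the derivative of $t\ln(e\bar n/t)$ is at most $\ln\bar n$. So (14) implies

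$$L^*\ge k\ln\frac{e\bar n}{k}-O(\log^2n).$$

This dataset lies in the finite set of datasets in $(\mathbb Z_d^N\times\mathbb Z_d)^n$ with $C^{\text{bayes}}\le k$, and that set does not depend on the code. ∎
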